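\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of the expansion for the expected length of the Clopper--Pearson interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Thulin determined the expected length of the Clopper--Pearson interval up to an error $O(n^{-2})$, starting from an expansion for Bayesian credible limits due to Brown, Cai and DasGupta. We give a short proof from first principles. The required beta quantiles are found by equating the coefficients of two quadratic polynomials, and the identity that produces these polynomials also bounds the error. Only calculus and the first four binomial moments are used. The same calculation gives the expansions for the endpoints and for the one-sided bound.
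\\[1.5mm]
{\bf Keywords:} Asymptotic expansion; beta quantile; binomial distribution; confidence interval; expected length; Stein kernel.
\end{abstract}

\section{Introduction}
The interval of \citet{cp} covers a binomial proportion $p$ with probability at least $1-\alpha$, whatever the value of $p$. This guarantee is paid for in length. \citet{thulin} measured the price by expanding the expected length in powers of $n^{-1/2}$, and derived sample size formulas from the result. His expansion is Theorem \ref{length} below.

The difficulty lies in expanding a beta quantile to third order, with a remainder that can be averaged over the binomial distribution. Thulin takes the quantile expansion, the bound on the expected remainder and the expected length of the Wald interval from \citet{bcd}. He combines them with a theorem on functions of sample moments from \citet{cramer}.

The contribution of this paper is a proof that needs none of these results. It has two steps. First, a standardised beta variable is compared with a cubic polynomial in a normal variable, by means of a differential identity. Second, one application of Taylor's formula makes each endpoint a quadratic in the number of successes, with an error bound valid for every outcome. Taking expectations then finishes the proof. The results are Thulin's; what we offer is the argument.

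Section \ref{methods} fixes the notation, states the expansion of the endpoints and reviews earlier methods. Sections \ref{two} and \ref{one} contain the two-sided and one-sided results, and Section \ref{disc} explains where work is saved. Complete proofs are in the appendix.

\section{Binomial confidence methods}\label{methods}

\subsection{The Clopper--Pearson interval and bounds}
Let $X\sim Bin(n,p)$, and put $q=1-p$, $\hat p=X/n$ and $\hat q=1-\hat p$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The $\gamma$-quantile of the $Beta(k,l)$ distribution is denoted $B(\gamma,k,l)$, and is taken to be $0$ if $k=0$ and $1$ if $l=0$. The Clopper--Pearson interval has endpoints
\[
p_L=B(\alpha/2,X,n-X+1),\qquad p_U=B(1-\alpha/2,X+1,n-X).
\]
Throughout, $\alpha\in(0,1)$ and $\eta\in(0,1/2)$ are arbitrary but fixed, and $n\to\infty$.

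\begin{theorem}\label{limits}
With $z=z_{\alpha/2}$, uniformly for $\hat p\in[\eta,1-\eta]$,
\begin{align*}
p_L&=\hat p-n^{-1/2}z(\hat p\hat q)^{1/2}+(3n)^{-1}\big((1-2\hat p)z^2-1-\hat p\big)+O(n^{-3/2}),\\
p_U&=\hat p+n^{-1/2}z(\hat p\hat q)^{1/2}+(3n)^{-1}\big((1-2\hat p)z^2+1+\hat q\big)+O(n^{-3/2}).
\end{align*}
\end{theorem}
Lemma \ref{endpoint} in the appendix supplies the $n^{-3/2}$-terms as well.

\emph{Remark.} \citet{thulin} states this result for fixed $X$, which must be read as a condition on $\hat p$. Indeed, if $X=1$ then $np_L\to-\log(1-\alpha/2)>0$, while $n$ times the approximation tends to $(z-1)(z-2)/3$, which is negative for $\alpha=0.05$. The results on expectations are not affected.

\subsection{Other approaches to beta quantiles}\label{other}
The classical route to a quantile expansion, due to \citet{cf}, is to expand the distribution function and then revert the series. For beta posteriors, the expansion used by Thulin is equation (A.23) of \citet{bcd}. \citet{temme} inverts the incomplete beta function by first making the exponent of the integrand quadratic, through an implicit change of variable. He then solves a perturbation problem and transforms back; see also \citet{gst}.

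Closer to our approach is the idea of solving a differential equation for the map between a normal variable and the variable of interest. It goes back at least to \citet{hf} and \citet{wasow}. \citet{shaw} use a second-order equation for this map to recover expansions of Cornish--Fisher type.

We use instead the \emph{Stein kernel} of a centred density $f$, that is, the function $\tau$ for which $(\tau f)'(w)=-wf(w)$ and $\tau f$ vanishes at the ends of the support \citep{stein}. It is well known to be quadratic for beta distributions \citep{dz,lrs}. The product $RT'$ in our proof is the one-dimensional case of the kernel for functions of normal variables used by \citet{chatterjee} and \citet{np}. Such kernels have been compared with those of Pearson distributions by \citet{ev}, and \citet{fl} use Stein kernels to prove Edgeworth expansions. We borrow these ideas, but no results: the two identities that we need are checked by differentiation.

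\section{Two-sided intervals}\label{two}

\subsection{Expected length}
The main result concerns the length $L_{CP}=p_U-p_L$. It is Theorem 2 of \citet{thulin}, with the uniformity in $p$ made explicit.

\begin{theorem}\label{length}
With $z=z_{\alpha/2}$, for every $p\in(0,1)$, and uniformly for $p\in[\eta,1-\eta]$,
\[
\begin{split}
E(L_{CP})={}&2zn^{-1/2}(pq)^{1/2}+n^{-1}\\
&+n^{-3/2}(pq)^{-1/2}\frac{z}{18}\Big(z^2-\frac52-17pq-13pqz^2\Big)+O(n^{-2}).
\end{split}
\]
\end{theorem}

\subsection{The cost of exactness}
The Jeffreys interval runs from the $\alpha/2$-quantile to the $(1-\alpha/2)$-quantile of $Beta(X+1/2,n-X+1/2)$. Its length $L_J$ is covered by the same calculation, so Thulin's comparison of the two intervals needs no separate expansion.

\begin{corollary}\label{jeffreys}
Uniformly for $p\in[\eta,1-\eta]$, $E(L_{CP})=E(L_J)+n^{-1}+O(n^{-2})$.
\end{corollary}

\section{One-sided bounds}\label{one}
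For the one-sided upper bound, the role of the length is played by the signed distance $L_{U,CP}=B(1-\alpha,X+1,n-X)-p$. The following is Theorem 3 of \citet{thulin}.

\begin{theorem}\label{distance}
With $z=z_\alpha$, uniformly for $p\in[\eta,1-\eta]$,
\[
\begin{split}
E(L_{U,CP})={}&n^{-1/2}z(pq)^{1/2}+(3n)^{-1}\big((1-2p)z^2+1+q\big)\\
&+n^{-3/2}z(pq)^{1/2}\Big(-\frac{53}{36}+\frac{\frac12-p}{q}+\frac{z^2+\frac{13}{2}}{36pq}-\frac{13z^2}{36}\Big)+O(n^{-2}).
\end{split}
\]
\end{theorem}

\section{Discussion}\label{disc}

\subsection{Where is work saved?}
The identity $(\tau f)'=-wf$ does three jobs. It determines the coefficients, through the equation $RT'=\tau(T)$, which is only quadratic in the unknowns. It turns the error in that equation into a relative error for the density. It also bounds the tails, as in the usual proof of Mills' inequality.

Several steps of the methods in Section \ref{other} therefore disappear. The unknown is the quantile itself, so there is no series to revert and no implicit change of variable to undo. The logarithm of the density is never expanded, and no correction terms have to be integrated. Stirling's formula is not needed, since the one unknown constant is fixed by the total mass.

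In the second step, the remainder is bounded by $n^{-2}$ plus a fourth power whose mean is $O(n^{-2})$. Such a bound holds trivially when $\hat p$ is far from $p$. Thus the extreme outcomes, including those for which the quantile expansion fails, need no estimates of their own. This is a compact form of the standard argument for moments of smooth statistics \citep[Section 27.7]{cramer}.

\subsection{Conclusions}
All three theorems come from a single formula, (\ref{taylor}) below, whose proof is elementary. The argument is designed for a fixed confidence level and a proportion away from $0$ and $1$, which is the setting of the theorems. For quantiles far out in the tails, the method of \citet{temme} remains the appropriate tool.

\appendix
\section*{Appendix: Proofs}
Fix a real number $z$. All implied constants depend only on $z$ and $\eta$. The first lemma is the Cornish--Fisher expansion of a beta quantile, which we prove directly.

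\begin{lemma}\label{quantile}
Let $\eps=N^{-1/2}$ and $v=\mu(1-\mu)$. As $N\to\infty$, uniformly for $\mu\in[\eta,1-\eta]$,
\begin{equation}\label{beta}
B\big(\Phi(z),N\mu,N(1-\mu)\big)=\mu+\eps zv^{1/2}+\eps^2\frac{(1-2\mu)(z^2-1)}{3}+\eps^3\kappa(\mu)+O(\eps^4),
\end{equation}
where $\kappa(\mu)=z\big((1-13v)z^2+37v-7\big)/(36v^{1/2})$.
\end{lemma}

\begin{proof}
Write a $Beta(N\mu,N(1-\mu))$ variable as $\mu+\eps v^{1/2}W$, and let $f$ and $F$ be the density and distribution function of $W$. With $y=\mu+\eps v^{1/2}w$, put
\[
\tau(w)=\frac{y(1-y)}{v}=1+3bw-\eps^2w^2,\qquad b=\frac{\eps(1-2\mu)}{3v^{1/2}}.
\]
Then $W$ takes its values in the interval where $\tau>0$. On this interval $\tau f$ is proportional to $y^{N\mu}(1-y)^{N(1-\mu)}$, so it vanishes at both ends and satisfies
\begin{equation}\label{kernel}
(\tau f)'(w)=-wf(w).
\end{equation}

\emph{Choice of a cubic.} For constants $a,c=O(\eps^2)$, let
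\[
R(s)=1+a+bs+c(s^2+2),\qquad T(s)=sR(s)-R'(s)=(1+a)s+b(s^2-1)+cs^3,
\]
so that $(R\phi)'=-T\phi$, in analogy with (\ref{kernel}). Up to polynomials with coefficients $O(\eps^3)$,
\begin{align*}
RT'&\equiv 1+2a+2c+3bs+(2b^2+4c)s^2,\\
\tau(T)&\equiv 1-3b^2+3bs+(3b^2-\eps^2)s^2.
\end{align*}
We make the right-hand sides equal by choosing
\[
c=\frac{b^2-\eps^2}{4}=\eps^2\,\frac{1-13v}{36v},\qquad a=-c-\frac{3b^2}{2}=\eps^2\,\frac{37v-7}{36v},
\]
where we used $(1-2\mu)^2=1-4v$. The explicit terms in (\ref{beta}) now add up to $\mu+\eps v^{1/2}T(z)$. It remains to show that the $\Phi(z)$-quantile of $W$ is $T(z)+O(\eps^3)$.

\emph{Comparison of densities.} Let $D=\tau(T)-RT'$. Both $D$ and $TD$ are polynomials of bounded degree with coefficients $O(\eps^3)$, so both are $O(\eps^3e^{|s|})$. From now on let $|s|\le m=\log(1/\eps)$. Uniformly in this range, $T(s)-s\to0$, while $R$, $T'$ and $\tau(T)$ tend to $1$. For small $\eps$ the ratio $\rho=\tau(T)f(T)/(R\phi)$ is therefore positive, and the two differential identities give
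\[
(\log\rho)'=-\frac{TT'}{\tau(T)}+\frac TR=\frac{TD}{R\,\tau(T)}=O(\eps^3e^{|s|}).
\]
Since $\eps^3e^{|s|}\le\eps^2$, integration gives $\rho(s)=K\big(1+O(\eps^3e^{|s|})\big)$ with $K=\rho(0)$. Hence
\begin{equation}\label{density}
f(T)T'=\rho\,\phi\cdot\Big(1-\frac{D}{\tau(T)}\Big)=K\phi(s)\big(1+O(\eps^3e^{|s|})\big).
\end{equation}

\emph{From densities to quantiles.} We have $T(m)\ge1$ and $\Phi(-m)\le\phi(m)=O(\eps^3)$ for small $\eps$. By (\ref{kernel}),
\[
1-F(T(m))\le\int_{T(m)}^\infty wf(w)\,dw=(\tau f)(T(m))=(\rho R\phi)(m)=O(K\eps^3),
\]
and in the same way $F(T(-m))=O(K\eps^3)$. As $e^{|s|}\phi(s)$ is integrable, (\ref{density}) now yields
\[
F(T(s))=K\big(\Phi(s)+O(\eps^3)\big),\qquad |s|\le m.
\]
Taking $s=m$ and adding the upper tail gives $1=K(1+O(\eps^3))$. Thus $F(T(s))=\Phi(s)+O(\eps^3)$. Since $\phi(z)>0$, there is a constant $M$ such that, for small $\eps$,
\[
F\big(T(z-M\eps^3)\big)<\Phi(z)<F\big(T(z+M\eps^3)\big).
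\]
Both arguments of $F$ are $T(z)+O(\eps^3)$, and the quantile lies between them.
\end{proof}

To treat all the endpoints together, define for $j\in[0,1]$
\[
B_j(z)=B\big(\Phi(z),X+j,n+1-X-j\big)
\]
and
\[
\begin{split}
A_j(p,z)={}&p+n^{-1/2}z(pq)^{1/2}+n^{-1}\Big(j-p+\frac{(q-p)(z^2-1)}{3}\Big)\\
&+\frac{n^{-3/2}z}{36(pq)^{1/2}}\Big((1-13pq)z^2+2-17pq+9(2j-1)(q-p)\Big).
\end{split}
\]

\begin{lemma}\label{endpoint}
Uniformly for $\hat p\in[\eta,1-\eta]$ and for $p\in[\eta,1-\eta]$, respectively,
\begin{align}
B_j(z)&=A_j(\hat p,z)+O(n^{-2}),\label{point}\\
E\big(B_j(z)\big)&=A_j(p,z)-\frac{n^{-3/2}z}{8(pq)^{1/2}}+O(n^{-2}).\label{mean}
\end{align}
\end{lemma}

\begin{proof}
Put $N=n+1$, $\eps=N^{-1/2}$, $\mu=(X+j)/N$, $h=\mu-p$ and $\sigma=(pq)^{1/2}$. For every $p\in[\eta,1-\eta]$ and every $X\in\{0,\ldots,n\}$,
\begin{equation}\label{taylor}
\begin{split}
B_j(z)={}&p+h+\eps z\Big(\sigma+\frac{(q-p)h}{2\sigma}-\frac{h^2}{8\sigma^3}\Big)\\
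&+\eps^2\frac{(q-p-2h)(z^2-1)}{3}+\eps^3\kappa(p)+O(\eps^4+h^4).
\end{split}
\end{equation}
If $|h|\le\eta/2$, this follows from Lemma \ref{quantile}, with $\eta/2$ in place of $\eta$, and Taylor's formula at $p$, because $\eps|h|^3+\eps^3|h|\le\eps^4+h^4$. If $|h|>\eta/2$, it holds because $B_j(z)$ and all the explicit terms are bounded.

The binomial mean and variance, together with $E(X-np)^4=3(npq)^2+npq(1-6pq)$, give
\[
E(h)=\frac{j-p}{N},\qquad E(h^2)=\frac{pq}{n}+O(n^{-2}),\qquad E(h^4)=O(n^{-2}).
\]
Take expectations in (\ref{taylor}) and insert $\eps=n^{-1/2}-\frac12n^{-3/2}+O(n^{-5/2})$. Up to $O(n^{-2})$, the term in $h^2$ contributes $-n^{-3/2}z/(8\sigma)$ and the other terms contribute $A_j(p,z)$. This is immediate through order $n^{-1}$. At the next order, those other terms give $n^{-3/2}z/(36\sigma)$ times
\[
-18pq+18(q-p)(j-p)+(1-13pq)z^2+37pq-7,
\]
which agrees with $A_j$ because $18(q-p)(j-p)=9(2j-1)(q-p)+9-36pq$. This proves (\ref{mean}).

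For (\ref{point}), apply (\ref{taylor}) with $p=\hat p$. Then $h=(j-\hat p)/N$, so the calculation is the same, except that the term in $h^2$ is now $O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limits}]
With $z=z_{\alpha/2}$ we have $p_L=B_0(-z)$ and $p_U=B_1(z)$. Apply (\ref{point}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{length} and Corollary \ref{jeffreys}]
The correction term in (\ref{mean}) replaces the constant $2$ in the last bracket of $A_j$ by $2-36/8=-5/2$. In $E(L_{CP})=E(B_1(z))-E(B_0(-z))$ the terms containing $q-p$ cancel, leaving
\[
2zn^{-1/2}(pq)^{1/2}+n^{-1}+\frac{n^{-3/2}z}{18(pq)^{1/2}}\Big((1-13pq)z^2-\frac52-17pq\Big)+O(n^{-2}),
\]
as required. For $L_J=B_{1/2}(z)-B_{1/2}(-z)$ we obtain the same expression without the term $n^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{distance}]
Apply (\ref{mean}) with $j=1$ and $z=z_\alpha$. The coefficient of $(3n)^{-1}$ is $(1-2p)z^2+1+q$, and that of $n^{-3/2}z/(36(pq)^{1/2})$ is
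\[
(1-13pq)z^2+\frac{13}{2}-17pq-18p=(1-13pq)z^2+\frac{13}{2}-53pq+36p\Big(\frac12-p\Big).
\]
This is $36pq$ times the last bracket in the theorem.
\end{proof}

\end{document}
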